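# The Price of Removing a Barrier: Monotonic Queries and One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *bulk-synchronous* (BSP) plan starts from a barrier, which tells every node that its input is complete. A *pipelined* network consumes facts as they arrive and is never told that the last one has come. By the CALM principle, monotonic queries can be pipelined without losing correctness. This has suggested barrier removal as an optimization for data-parallel Datalog, in particular for connected monotonic queries.

We ask whether barrier removal also preserves efficiency, for a fixed number of polynomial-time nodes. Let $N$ be the number of possible input facts. If one-way functions exist, then for every $\varepsilon>0$ some connected Boolean Datalog query has a constant-round BSP plan that exchanges $O(N^\varepsilon)$ bits on every input, while every pipelined network for it sends $\Omega(N)$ messages in expectation on one efficiently samplable workload.

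If one-way functions do not exist, take any monotonic Boolean query with a deterministic BSP plan of cost $c$, and any efficiently samplable workload. Then some pipelined network never errs and sends $O(c^3\sqrt N\log N)$ bits in expectation, for infinitely many domain sizes. The linear lower bound is therefore equivalent to the existence of one-way functions.

## 1 Introduction

Data-parallel frameworks execute a query in stages separated by barriers, following the BSP model (Valiant 1990). A barrier makes a stage wait until its whole input has been delivered. It is natural to drop the barrier when possible and let the stage work on facts as they come.

The CALM principle says when this is correct. As conjectured by Hellerstein (2010) and proved by Ameloot et al. (2013), the queries with coordination-free implementations are the monotonic ones. Interlandi and Tanca (2018) carried the principle over to data-parallel systems. They describe the barrier as a *seal*, that is, the knowledge that no further fact of a relation will arrive, and they single out the *connected* monotonic queries as the coordination-free class of their model. Their goal is to know when an asynchronous execution can replace a blocking one as an optimization. They leave efficiency to future work.

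Correctness alone does not settle that question. The general construction behind CALM broadcasts the whole database, whereas the BSP plan being replaced may exchange very little. We therefore ask:

> If a monotonic query has a polynomial-time BSP plan with low communication, does it have a polynomial-time pipelined implementation with low communication?

If one-way functions exist, the answer is no, even for connected Datalog. In our hard query, facts that arrive late give a short description of many facts that arrived earlier. A BSP plan uses these descriptions to check the input cheaply. A pipelined node must decide whether to report a fact before the description has come, and in polynomial time it cannot tell which facts may safely go unreported.

The assumption is also necessary. Without one-way functions, each node can guess which facts are harmless, and the BSP plan can certify the guesses in advance. An entropy argument shows that the certificate seldom has to be renewed.

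**Contributions.** Queries are Boolean, the number of nodes is fixed, and nodes run in polynomial time.

1. Assuming one-way functions, we give connected Datalog queries with constant-round BSP plans of cost $O(N^\varepsilon)$ for which every pipelined network sends $\Omega(N)$ expected messages on a samplable workload (Theorem 1). The queries use no negation, inequality or built-in order. The networks may be randomized, non-monotonic and aware of the data placement.
2. Assuming there are no one-way functions, we turn any deterministic BSP plan of cost $c$ for a monotonic query into an error-free pipelined network. On a given samplable workload it sends $O(c^3\sqrt N\log N)$ expected bits, for infinitely many domain sizes (Theorem 2).
3. We conclude that the lower bound is equivalent to the existence of one-way functions (Theorem 3).

**Applications.** If one-way functions exist, an optimizer that cares about communication cannot drop a barrier merely because the program is monotonic and connected. For our queries, one end-of-input signal per node reduces the cost from $\Omega(N)$ messages to $O(N^\varepsilon)$ bits. Interlandi and Tanca also ask whether knowledge of the data distribution can be traded against synchronization. In communication cost it cannot always replace it, since our lower bound holds for a fixed, public placement.

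**Organization.** Section 2 fixes notation and states the results we import. Section 3 defines the two execution models. Section 4 proves the lower bound, Section 5 its converse, and Section 6 combines them. The paper closes with related work and open questions.

## 2 Preliminaries

### 2.1 Basic Database Notation

A schema is a finite set of relation names of positive arity. Constants come from $[n]=\{1,\dots,n\}$. We write $U$ for the set of all facts over the schema and $[n]$, and put $N=|U|$. Thus $N$ is a polynomial in $n$. An *instance* is a subset of $U$.

For a Boolean query $Q$, an instance is *positive* if $Q$ is true on it, and *negative* otherwise. The query is *monotonic* if supersets of positive instances are positive. Logarithms are to base 2.

### 2.2 Query Languages

*Datalog* means positive Datalog without constants, inequalities or built-in relations. Boolean Datalog queries are monotonic and preserved under homomorphisms. A program is *connected* if no rule body contains a nullary atom and the atoms of each body are linked to one another through shared variables.

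An *ordered* database has at least two elements and built-in relations First, Last and Succ describing a linear order on them.

**Proposition 1** (Papadimitriou 1985; see Abiteboul et al. 1995, Chapter 17). *On ordered databases, every polynomial-time query is expressible in Datalog with negation applied to extensional relations only.*

The strict order is the transitive closure of Succ. Hence inequality and the complements of First, Last and Succ are definable without negation.

### 2.3 One-Way Functions

Consider families $f_n:\{0,1\}^{\ell(n)}\to\{0,1\}^*$ computable in time polynomial in $n$. Such a family is *one-way* if every probabilistic polynomial-time algorithm, given $1^n$ and $f_n(x)$ for uniform $x$, finds a preimage with negligible probability, that is, with probability $n^{-\omega(1)}$.

**Proposition 2** (Håstad et al. 1999). *If one-way functions exist, there is a polynomial-time function $G$, mapping $n$ bits to $n^2$ bits for every $n\ge2$, such that every probabilistic polynomial-time algorithm has negligible advantage in distinguishing $G(s)$, for uniform $s\in\{0,1\}^n$, from a uniform string.*

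**Proposition 3** (Impagliazzo and Luby 1989). *Suppose one-way functions do not exist. For every polynomial-time family $f_n$ and every polynomial $g$ there is a probabilistic polynomial-time algorithm $\mathrm{Inv}$ such that, for infinitely many $n$ and uniform $x$, the pairs*
$$(x,f_n(x))\quad\text{and}\quad(\mathrm{Inv}(1^n,f_n(x)),f_n(x))$$
*have statistical distance at most $1/g(n)$.*

## 3 Computation with and without a Barrier

Fix a number $p\ge2$ of fully connected nodes. Each node knows $n$, $p$ and its own identifier. Hidden constants may depend on $p$ and on the query.

### 3.1 BSP Plans

**Definition 1.** In a *BSP plan* for $Q$, node $i$ starts with its complete local instance $I_i\subseteq U$. Local instances are arbitrary and may overlap. In each round, every node sends every other node a nonempty self-delimiting message. After a number of rounds that depends only on $n$, every node outputs $Q(I_1\cup\dots\cup I_p)$. Nodes are deterministic and run in time polynomial in $n$. The *cost* $c=c(n)$ is the maximum total number of bits sent.

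The barriers between rounds can be simulated on asynchronous channels by waiting for one message from each node. The barrier at issue is the initial one, which seals the input.

### 3.2 Pipelined Networks

An *arrival sequence* is a sequence of distinct pairs $(i,e)$, each meaning that fact $e$ reaches node $i$. Its instance is the set of facts that occur in it.

**Definition 2.** In a *pipelined network*, nodes are randomized and event-driven. At start-up, on an arrival, and on the delivery of a message, a node computes, may send nonempty messages, and may irrevocably output *true*. Channels are reliable and FIFO. A *run* interleaves the arrivals with the deliveries and ends when neither remain. Nodes are not told which arrival is the last. The total computation in a run is bounded by a polynomial in $n$.

The network computes $Q$ with *error* $\eta$ if, for every arrival sequence and delivery policy, the following holds with probability at least $1-\eta$: some node outputs *true* during the run if and only if the instance is positive.

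Delivery is *prompt* if all pending messages are delivered, oldest first, before the next arrival. Our lower bound holds even under prompt delivery. Our upper bound holds under any delivery order.

**Example 1.** Consider the query asking whether some target is reachable from some source in a directed graph. Each node announces a vertex when it first derives that the vertex is reachable, and outputs *true* on finding a reachable target. This pipelined network sends $O(n\log n)$ bits, although $N=\Theta(n^2)$.

**Remark.** The definition is deliberately generous. It covers the usual asynchronous evaluation of Datalog by hashing or broadcasting. It also permits leaders, acknowledgements and non-monotonic local computation. Only the seal is withheld.

### 3.3 Workloads

**Definition 3.** A *workload* is a probabilistic polynomial-time algorithm that, given $1^n$, outputs an arrival sequence.

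A network may be designed for a particular workload, but it must be correct on all arrival sequences. Expected communication is taken over the coins of the workload and of the network.

## 4 A Connected Query that Needs its Barrier

In this section we assume that one-way functions exist. Fix $G$ as in Proposition 2 and an integer $r\ge2$. We first define a query over an ordered domain and then remove the order.

### 4.1 The Query over an Ordered Domain

Let the domain be $[m]$, with $m\ge2$. The tuples of length at most $r$ over $[m]$ form an $m$-ary tree, in which the children of $u$ are $u1,\dots,um$ from left to right. A vertex is *internal* if it is neither the root nor a leaf.

A *label* is a string of $m$ bits. Split $G(s)$ into labels $G_1(s),\dots,G_m(s)$. The *expansion* of a label at $u$ gives labels to all descendants of $u$ by the rule that, if $w$ has label $s$, then $wa$ has label $G_a(s)$. This is the tree construction of Goldreich et al. (1986).

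An internal vertex has *positions* $1,\dots,m$, and a leaf has only position 1. For each non-root vertex $u$, position $i$ and bit $b$ there is a possible fact $B^b(u,i)$. It *agrees* with a label whose $i$-th bit is $b$.

Formally there are two relations for each depth, and the position is omitted at the leaves. The largest arity is therefore $r$.

Given an instance, we call a non-root vertex $u$:

- *full* if, for each position $i$, at least one of $B^0(u,i)$ and $B^1(u,i)$ is present;
- *contradictory* if both are present for some $i$;
- *open* if all left siblings of $u$, and all left siblings of its ancestors, are full.

The facts at a full, non-contradictory internal vertex spell a label.

**Definition 4.** The query $P$ is true if one of the following holds.

- **(C1)** Some open vertex is contradictory.
- **(C2)** Some open internal vertex $u$ is full and not contradictory, and a fact at a descendant of $u$ disagrees with the expansion of the label spelled at $u$.

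**Example 2.** For $r=2$, the leaves form $m$ rows of $m$ bits, and each row has an $m$-bit key. Suppose the first $a-1$ keys are complete and key $a$ is not. The first $a-1$ rows are checked against their keys. Row $a$ is checked only for contradictions, and later rows are ignored. A BSP plan thus needs to exchange only the keys and one row. While facts are arriving, however, every row takes its turn as the row without a key.

**Lemma 1.** *On ordered databases, $P$ is expressible in Datalog without negation.*

*Proof.* Represent a label by the unary relation $S$ of its 1-positions. For a fixed length of $w$ and a fixed bit $b$, consider the set of pairs $(w,i)$ such that expanding the label along $w$ yields a label with bit $b$ in position $i$. This set is computable in polynomial time. By Proposition 1, it is defined by a program that negates only $S$.

Add a parameter $u$ to every intensional predicate of this program, and add $\mathrm{Full}(u)$ to every body. Replace $S(x)$ by $B^1(u,x)$ and $\neg S(x)$ by $B^0(u,x)$. The result is a positive program for a predicate $\mathrm{Exp}^b(u,w,i)$. It describes the expansion correctly whenever $u$ is full and not contradictory.

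Now add the following rules, for both values of $b$ and all applicable depths. The atom Open(u) is omitted when $u$ is the root.

```
Has(u,i)  ← B^b(u,i).                          (u internal)
Upto(u,i) ← Has(u,i), First(i).
Upto(u,j) ← Upto(u,i), Succ(i,j), Has(u,j).
Full(u)   ← Upto(u,i), Last(i).
Full(u)   ← B^b(u,1).                          (u a leaf)
Open(ua)  ← Open(u), First(a).
Open(ua') ← Open(ua), Full(ua), Succ(a,a').
Goal()    ← Open(u), B^0(u,i), B^1(u,i).
Goal()    ← Open(u), Full(u), Exp^b(u,w,i), B^(1-b)(uw,i).
```

The predicates Full and Open have their intended meanings, and the first Goal rule expresses (C1). If (C1) fails, then Exp is correct at every open full internal vertex, so the second Goal rule expresses (C2). ∎

**Lemma 2.** *The query $P$ has a BSP plan with $r+1$ rounds and cost $O(m^2)$.*

*Proof.* Let $u_0$ be the root, and let $u_{d+1}$ be the leftmost child of $u_d$ that is not full. Stop when $u_d$ is a leaf or all its children are full. Call $u_1,u_2,\dots$ the *path vertices*. Call a child of $u_d$ *finished* if it lies to the left of $u_{d+1}$, or if $u_{d+1}$ is undefined.

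Path vertices and finished vertices are open, and finished vertices are full. An open vertex cannot lie at or below a right sibling of a path vertex, because path vertices are not full. So every open vertex is a path vertex or lies in the subtree of a finished vertex.

We claim that $P$ is true exactly when

1. a path vertex or a finished vertex is contradictory, or
2. (C2) holds at a finished vertex.

Either condition implies $P$. Suppose both fail, and let $w$ be a finished internal vertex. All facts in its subtree agree with the expansion of its label, so no vertex there is contradictory. A full internal vertex $u$ below $w$ spells exactly the label that this expansion gives it, so (C2) fails at $u$. Finished leaves and path vertices are not contradictory, and (C2) does not apply to them. Hence $P$ is false, proving the claim.

In round $d\le r$, all nodes know $u_{d-1}$. Each sends a bitmap of its facts at the children of $u_{d-1}$, which takes at most $2m^2$ bits. This determines $u_d$. If the path has stopped, the nodes send a dummy bit.

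After round $r$, every node knows all facts at path vertices and finished vertices. It tests condition 1, and it tests condition 2 on its own facts. The last round exchanges the results. ∎

### 4.2 Removing the Order

We now treat First, Last and Succ as ordinary input relations, which may have any content.

Given an instance $I$ over $[n]$, let $\sim$ be the least equivalence relation such that, for all $\mathrm{Succ}(x,y)$ and $\mathrm{Succ}(x',y')$ in $I$,
$$x\sim x'\iff y\sim y'.\tag{1}$$
In the quotient $I/{\sim}$, the relation Succ is a disjoint union of directed paths and cycles.

A *misplaced marker* is an element of First that has a predecessor, or an element of Last that has a successor. A *chain* is a maximal Succ-path with at least two elements that starts in First and ends in Last.

**Definition 5.** The query $Q_r$ is true on $I$ if $I/{\sim}$ has a misplaced marker, or if $P$ is true on the restriction of $I/{\sim}$ to some chain, ordered along that chain.

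For the schema of $Q_r$ we have $N=\Theta(n^r)$.

**Lemma 3.** *The query $Q_r$ is expressible by a connected Datalog program. It has a BSP plan with $r+2$ rounds and cost $O(n^2)$.*

*Proof.* Define a predicate Eq by rules for reflexivity on the active domain, symmetry, transitivity and the two directions of (1). For each input relation $R$, add
$$R'(x_1,\dots,x_a)\leftarrow R(y_1,\dots,y_a),\mathrm{Eq}(y_1,x_1),\dots,\mathrm{Eq}(y_a,x_a).$$
These rules are connected. The primed instance is homomorphically equivalent to $I/{\sim}$: map elements to their classes, and classes to representatives. It therefore suffices to write a connected program that is correct on $I/{\sim}$ and to run it on the primed relations. We start with these rules.

```
Answer() ← First(y), Succ(x,y).
Answer() ← Last(x), Succ(x,y).
On(z,z)  ← First(z).
On(z,y)  ← On(z,x), Succ(x,y).
Chain(z) ← On(z,x), Succ(x,y), Last(y).
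```

If no marker is misplaced, $\mathrm{Chain}(z)$ holds exactly for the first elements of chains, and $\mathrm{On}(z,\cdot)$ lists the chain of $z$.

Take the program of Lemma 1 and give every intensional predicate an extra argument $z$. Add to each body the atom $\mathrm{Chain}(z)$, and an atom $\mathrm{On}(z,x)$ for each original variable $x$ of the rule. Finally add $\mathrm{Answer}()\leftarrow\mathrm{Goal}(z)$. The program now evaluates $P$ on each chain, and every body is connected through $z$.

For the plan, let $\sim_i$ be the equivalence defined by the Succ facts of node $i$ alone. In the first round, node $i$ sends $\sim_i$, its First and Last facts, and one Succ fact for each edge of its own quotient. There are at most $n$ such edges, so this takes $O(n\log n)$ bits.

Each $\sim_i$ is contained in $\sim$, and each omitted Succ fact equals a transmitted one modulo some $\sim_i$. Hence $\sim$ is the least equivalence that contains all the $\sim_i$ and satisfies (1) for the transmitted facts. All nodes can thus compute $\sim$, the misplaced markers and the chains.

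They then run the plan of Lemma 2 on all chains in parallel. Chains are disjoint, so their squared lengths sum to at most $n^2$. ∎

### 4.3 The Lower Bound

The workload $\mathcal W_r$ first delivers to every node the facts $\mathrm{First}(1)$, $\mathrm{Last}(n)$ and $\mathrm{Succ}(a,a+1)$ for $a<n$. With these order facts, $Q_r$ coincides with $P$ on $[n]$.

The workload then draws a uniform label for the root and expands it. It visits the non-root vertices in postorder, that is, the children from left to right and then their parent. At each vertex it delivers the facts that agree with the label. Facts $B^0$ go to node 1, and facts $B^1$ go to node 2.

Releasing the tree in this order adapts the one-way sequences of Blum (1994).

**Theorem 1.** *Assume that one-way functions exist, and let $r\ge2$. The connected Datalog query $Q_r$ has a BSP plan with $r+2$ rounds and cost $O(N^{2/r})$. Every pipelined network that computes $Q_r$ with error $1/4$ sends at least*
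$$\left(\tfrac18-o(1)\right)n^r=\Omega(N)$$
*messages in expectation on $\mathcal W_r$ under prompt delivery.*

*Proof.* The plan is given by Lemma 3. Fix a network as in the statement.

For a leaf $v$, let $h_v$ be the part of the arrival sequence that precedes the fact at $v$. It consists of the order facts and of the facts in the subtrees of the left siblings of $v$ and of its ancestors. So $h_v$ is computable from $v$ and the labels of these siblings, and $v$ is open in $h_v$.

For $b\in\{0,1\}$, let $Z_b$ be the event that

- no node outputs *true* in the prompt run on $h_v$, and
- if node $1+b$ next receives $B^b(v,1)$, it neither sends a message nor outputs *true*.

Both events are defined with the same random tapes.

Extend $h_v$ by the arrivals $(1,B^0(v,1))$ and $(2,B^1(v,1))$. The resulting instance is positive by (C1). If both $Z_0$ and $Z_1$ hold, the run ends with no output. Hence $\Pr[Z_0\cap Z_1]\le1/4$ for every fixed $v$ and every choice of the siblings' labels, and
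$$\Pr[Z_0]+\Pr[Z_1]\le\tfrac54.\tag{2}$$

Now choose $v$ uniformly, and let $v_0,\dots,v_r=v$ be the path from the root. For $0\le j\le r$, define *experiment $j$* as follows. The root and the children of $v_0,\dots,v_{j-1}$ get independent uniform labels. Every other label is obtained from its parent's label through $G$. Let $\beta$ be the first bit of the label of $v$, and let $z_j$ be the probability of $Z_\beta$ in experiment $j$.

Experiment 0 is the actual workload. In experiment $r$, the bit $\beta$ is uniform and independent of $v$, $h_v$ and the random tapes. By (2), $z_r\le5/8$.

Consecutive experiments are indistinguishable. Given a string $y$ of $n^2$ bits, use its blocks as the labels of the children of $v_j$. Draw the labels of the siblings of $v_1,\dots,v_j$ uniformly, and derive the labels further down through $G$. The labels of $v_0,\dots,v_j$ are not needed, since proper ancestors of $v$ contribute no facts to $h_v$. Simulate the network and test $Z_\beta$. This takes polynomial time.

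The simulation is experiment $j$ if $y=G(s)$ for uniform $s$, and experiment $j+1$ if $y$ is uniform. So $|z_j-z_{j+1}|$ is negligible, and $z_0\le 5/8+o(1)$.

All tree facts of the actual workload agree with a single expansion, so its instance is negative. The network therefore outputs *true* with probability at most $1/4$. If it never does so and $Z_\beta$ fails, then the arrival of the fact at $v$ causes a message to be sent. For uniform $v$ this has probability at least
$$1-\tfrac58-\tfrac14-o(1)=\tfrac18-o(1).$$
Summing over the $n^r$ leaves proves the theorem. ∎

**Remarks.** (i) The bound is tight up to a constant factor, since forwarding every fact to node 1 takes $O(N)$ messages. (ii) The proof uses correctness only for the placement of $\mathcal W_r$, so the nodes may rely on that placement. They may also share their random tapes. (iii) If each node were told when its input is complete, the nodes could buffer their facts and run the plan of Lemma 3.

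## 5 Pipelining by Speculation

Fix a monotonic Boolean query $Q$, a BSP plan for it of cost $c$, and a workload. Simulating the plan evaluates $Q$ in polynomial time. We may assume that the empty instance is negative, since otherwise the nodes can output *true* at once.

### 5.1 Queries with Cheap Plans

The first lemma consists of two standard fooling-set arguments (see Kushilevitz and Nisan 1997).

**Lemma 4.** *There are at most $2^c$ maximal negative instances. Every minimal positive instance has at most $c$ facts.*

*Proof.* Write $(A,C)$ for the input in which node 1 holds $A$, node 2 holds $C$, and the others hold nothing. The transcripts of the plan form a prefix-free set, so there are at most $2^c$ of them.

Suppose $(A,C)$ and $(A',C')$ have the same transcript. By induction on the rounds, $(A,C')$ has that transcript too. Node 1 then gives the same answer on $(A,C')$ as on $(A,C)$, so $Q(A\cup C')=Q(A\cup C)$.

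The union of two distinct maximal negative instances is positive. So the inputs $(M,M)$, with $M$ maximal negative, have distinct transcripts.

Let $T$ be minimal positive, and let $A,A'\subseteq T$ with $A'\not\subseteq A$. Then $A\cup(T\setminus A')$ is a proper subset of $T$, hence negative. So the $2^{|T|}$ inputs $(A,T\setminus A)$ have distinct transcripts. ∎

**Lemma 5.** *If the nodes hold sets whose union $E$ is positive, they can agree on a minimal positive $T\subseteq E$ using $O(c\log N)$ executions of the plan.*

*Proof.* List $U$ as $e_1,\dots,e_N$, and put $E_{\le a}=E\cap\{e_1,\dots,e_a\}$. Start with $T=\emptyset$. By binary search, find the least $a\geq0$ for which $T\cup E_{\le a}$ is positive. Stop if $a=0$. Otherwise $e_a\in E$; add it to $T$ and repeat.

The values of $a$ strictly decrease, and the final $T$ is positive. Removing any $e_a$ from it leaves a subset of the instance $T\cup E_{\le a-1}$ that was negative when $e_a$ was chosen. So $T$ is minimal, and by Lemma 4 there are at most $c+1$ binary searches. ∎

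### 5.2 Predicting Harmless Facts

Let $\rho$ denote the coins of the workload. The *negative part* of its arrival sequence is the longest prefix whose instance is negative. Extend this instance greedily, in a fixed order of $U$, to a maximal negative instance $M=M(\rho)$.

The set $M$ is computable from $\rho$ in polynomial time. By Lemma 4 its entropy satisfies $H(M)\le c$, however complicated the workload is.

For $1\le j\le N$, let $Y_{i,j}$ be the $j$-th fact that node $i$ receives in the negative part, or $\bot$ if there is none. If $Y_{i,j}\neq\bot$, then $Y_{i,j}\in M$. For $0\le j\le N$, define
$$V_{i,j}=(Y_{i,1},\dots,Y_{i,j}),\qquad q_{i,j}(e)=\Pr[e\notin M\mid V_{i,j}].$$
Put $\delta=1/\lceil\sqrt N\rceil$.

A node will guess that $e$ is harmless when $q_{i,j}(e)$ is small. Two things can go wrong: a guessed fact may lie outside $M$, or a fact that was not guessed may arrive.

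**Definition 6.** The set of *wrong guesses* is
$$W=\{e\in U\setminus M:\ q_{i,j}(e)\le3\delta\text{ for some }i,j\}.$$
The *surprises* of node $i$ are the indices $\tau_1<\tau_2<\cdots$ defined as follows. Put $\tau_0=0$. Let $\tau_{a+1}$ be the least $j>\tau_a$ with $Y_{i,j}\ne\bot$ and $q_{i,\tau_a}(Y_{i,j})>\delta$, if such a $j$ exists. Let $\sigma_i$ be the number of surprises.

**Lemma 6.** $\mathbb E|W|\le3\delta pN$, *and* $\mathbb E\,\sigma_i\le c/\delta$ *for every node $i$.*

*Proof.* Fix $i$ and $e$, and let $\theta$ be the first $j$ with $q_{i,j}(e)\le3\delta$, if there is one. The event $\theta=j$ is determined by $V_{i,j}$. Hence
$$\Pr[e\notin M,\ \theta=j]\le3\delta\Pr[\theta=j].$$
Summing over $j$, $i$ and $e$ gives the first bound.

For the second, let $F_a=V_{i,\tau_a}$ if $\tau_a$ exists, and $F_a=V_{i,N}$ otherwise. The length of $F_a$ is a stopping time. So conditioning on a value of $F_a$ is the same as conditioning on $V_{i,N}$ having that prefix. Also, $F_{a+1}$ determines $F_a$.

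Let $\mu_a$ be the conditional distribution of $M$ given $F_a$, and let $D$ denote relative entropy. Then
$$H(M\mid F_a)-H(M\mid F_{a+1})=\mathbb E\,D(\mu_{a+1}\,\|\,\mu_a).\tag{3}$$

Suppose $\tau_{a+1}$ exists, and let $e=Y_{i,\tau_{a+1}}$. The distribution $\mu_{a+1}$ is supported on sets that contain $e$. These sets have total probability less than $1-\delta$ under $\mu_a$. Therefore
$$D(\mu_{a+1}\|\mu_a)\ge\log\frac1{1-\delta}\ge\delta.$$

Relative entropy is never negative, so (3) is at least $\delta\Pr[\sigma_i\ge a+1]$. Summing over $a$ gives $\delta\,\mathbb E\,\sigma_i\le H(M)\le c$. ∎

The next lemma is the only place where we use the absence of one-way functions.

**Lemma 7.** *Suppose one-way functions do not exist. There is a probabilistic polynomial-time estimator that takes $1^n$, a node and a list of facts, and returns a number for each $e\in U$, with the following property. Run it once on each $(i,V_{i,j})$, and call the results $\hat q_{i,j}(e)$. For infinitely many $n$, with probability at least $1-1/N$,*
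$$|\hat q_{i,j}(e)-q_{i,j}(e)|\le\delta\quad\text{for all }i,j,e.\tag{4}$$

*Proof.* Let $f_n(\rho,i,j)=(i,j,V_{i,j})$. The pair $(i,j)$ is encoded by a bit string with $K\le2p(N+1)$ possible values, and unused codes are mapped to a special symbol. Put $t=N^2$. Proposition 3 gives an algorithm Inv with distance at most $\gamma=1/(4p(N+1)tN)$ for infinitely many $n$. Fix such an $n$.

The estimator runs Inv independently $t$ times on $(i,j,V_{i,j})$, obtaining coin strings $\rho_1,\dots,\rho_t$. For each $e$, it returns the fraction of the sets $M(\rho_a)$ that omit $e$.

If Inv returned exactly uniform preimages, these sets would be independent samples of $M$ given $V_{i,j}$. By Hoeffding's inequality, (4) would fail with probability at most
$$2p(N+1)N\exp(-2t\delta^2),$$
which is below $1/(2N)$ for large $n$.

Let $\Delta(y)$ be the statistical distance between the output of Inv on $y$ and a uniform preimage of $y$. We have $\mathbb E\,\Delta(f_n(x))\le\gamma$, so
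$$\sum_{i,j}\mathbb E_\rho\,\Delta(i,j,V_{i,j})\le K\gamma.$$
Using Inv in all the calls therefore changes the failure probability by at most $tK\gamma\le1/(2N)$. ∎

Each node conditions only on its own arrivals, never on messages. The function $f_n$ thus depends only on the workload and the query, so there is no circularity in using Inv to define the network.

### 5.3 The Speculative Network

Node $i$ keeps the set $L_i$ of facts it has received and a growing set $S_i$ of guesses. At start-up and after each arrival, it runs the estimator on its list of arrivals and adds to $S_i$ every fact with estimate at most $2\delta$. During the negative part, this list is exactly $V_{i,j}$. All nodes also keep a common set $X$ of *excluded* facts, initially empty.

The nodes communicate in numbered *checks*. Node 1 starts a check by announcing it, and the check proceeds as follows.

1. Each node takes copies $L_i'$ and $S_i'$ of its current sets, and puts $E_i=L_i'\cup(S_i'\setminus X)$.
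2. The nodes run the plan on $L_1',\dots,L_p'$. If the answer is true, they output *true* and stop.
3. They run the plan on $E_1,\dots,E_p$. If the answer is false, the check *succeeds*.
4. Otherwise the check *fails*. By Lemma 5, they find a minimal positive $T\subseteq\bigcup_iE_i$, and they add $T$ to $X$.

The rounds of the plan are simulated by waiting for messages. A node buffers the messages of a later check until it has finished the current one.

After a successful check, node $i$ *complains* to node 1 as soon as $L_i\not\subseteq E_i$. It complains at most once per check and includes the number of the check.

Node 1 starts a check at start-up, immediately after a failed check, and on the first complaint about the latest check. Complaints about older checks are ignored.

**Theorem 2.** *Suppose one-way functions do not exist. Let $Q$ be a monotonic Boolean query with a BSP plan of cost $c$, and fix a workload. There is an error-free pipelined network for $Q$ that, for infinitely many $n$, sends*
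$$O(c^3\sqrt N\log N)$$
*bits in expectation on this workload. The bound holds even if the delivery order is chosen with knowledge of all coins.*

*Proof.* We use the network above.

*Termination.* In a failed check, $T$ is positive and $\bigcup_iL_i'$ is negative. So $T$ contains a fact of some $S_i'\setminus X$, and $X$ grows. At most $N$ checks therefore fail.

A complaint that starts a check is caused by an arrival $(i,e)$, and $e$ belongs to $L_i'$ from that check on. So each arrival starts at most one check. In every run there are thus at most $1+N+pN$ checks, and the total running time is polynomial. By Lemma 5, each check costs $O(c^2\log N)$ bits, including announcements and complaints.

*Correctness.* The network outputs *true* only when facts that have actually arrived form a positive instance. Suppose a run ends without output. Its last check succeeded, and no node complained about it. The input is then contained in the negative instance $\bigcup_iE_i$, so it is negative. This argument does not depend on the estimates.

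*The number of checks.* Assume that (4) holds. Call the first arrival after the negative part *critical*. Call a check *early* if all its copies are taken before the critical arrival. If there is no critical arrival, every check is early.

Node 1 cannot finish a check before every node has taken its copies. So the early checks form an initial segment, and of the checks started before the critical arrival only the last can fail to be early. A check started after the critical arrival stops the network in step 2. Hence at most two checks are not early.

Consider an early check that fails. Its set $T$ is positive, so it contains some $e\notin M$. All the $L_i'$ are contained in $M$, so $e\in S_i'\setminus X$ for some $i$. By (4), $e\in W$. The check thus adds a new member of $W$ to $X$. It follows that at most $|W|$ early checks fail. By Lemma 4, $|X|\le c|W|$ throughout the early checks.

Now consider an early check started by a complaint of node $i$ about a fact $e$. With respect to the preceding check, either $e\in X$ or $e\notin S_i'$. The first case occurs at most $pc|W|$ times, because each pair $(i,e)$ starts at most one check.

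In the second case, suppose node $i$ took its preceding copies after $j'$ arrivals, and $e$ is its $j$-th arrival. Then $j>j'$, and $e=Y_{i,j}$ because the new check is early. We claim that node $i$ has a surprise in $(j',j]$.

If not, let $\tau$ be its last surprise up to $j'$, or 0 if there is none. Definition 6 gives $q_{i,\tau}(e)\le\delta$, and so $\hat q_{i,\tau}(e)\le2\delta$. Then $e\in S_i'$, a contradiction.

The new copies are taken after arrival $j$, so for each node these intervals are disjoint. The second case therefore occurs at most $\sum_i\sigma_i$ times.

Every early check is the first one, follows a failed early check, or is started by a complaint. Whatever the delivery order, the total number of checks is at most
$$3+(1+pc)|W|+\sum_i\sigma_i .$$
By Lemma 6, this quantity has expectation $O(c\delta N+c/\delta)=O(c\sqrt N)$.

For the values of $n$ given by Lemma 7, (4) fails with probability at most $1/N$, and there are then $O(N)$ checks. This adds $O(1)$ to the expectation. Multiplying by the cost of a check completes the proof. ∎

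**Remark.** Nodes with unbounded time could compute $q_{i,j}$ exactly. For them the same bound holds for all $n$, with no assumption. For $Q_r$ with $r>12$ this bound is $o(N)$, so the restriction to polynomial time in Theorem 1 is essential.

## 6 CALM and One-Way Functions

We can now state the characterization. Recall that plans, networks and workloads all run in polynomial time.

**Theorem 3.** *For every fixed number $p\ge2$ of nodes, the following are equivalent.*

1. *One-way functions exist.*
2. *For every $\varepsilon>0$ there are a connected Boolean Datalog query with a constant-round BSP plan of cost $O(N^\varepsilon)$, and a workload, such that every pipelined network computing the query with error $1/4$ sends $\Omega(N)$ expected messages under prompt delivery.*
3. *There are a monotonic Boolean query with a BSP plan of some cost $c$, and a workload, such that every error-free pipelined network for the query sends $\omega(c^3\sqrt N\log N)$ expected bits under prompt delivery.*

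*Proof.* Theorem 1 with $r\ge\max(2,2/\varepsilon)$ shows that 1 implies 2.

To see that 2 implies 3, take $\varepsilon=1/7$. Then $c^3\sqrt N\log N=O(N^{13/14}\log N)=o(N)$, and every message has at least one bit.

If 1 fails, Theorem 2 gives, for every query, plan and workload, an error-free network that sends $O(c^3\sqrt N\log N)$ expected bits for infinitely many $n$. So 3 fails. ∎

**Discussion.** Statements 2 and 3 do not mention cryptography, and their equivalence is unconditional. If removing the barrier pushes even one monotonic query beyond the bound of Theorem 2, then it forces a linear number of messages for some connected Datalog queries with very cheap plans. The assumption in Theorem 1 also cannot be weakened. An unconditional proof of statement 2 or 3 would establish one-way functions, and hence $\mathrm P\ne\mathrm{NP}$.

The equivalence concerns the barrier that seals the input. The lower bound applies to every subclass of pipelined networks, such as those with oblivious or monotonic node programs. The network of Theorem 2 uses a leader and waits for replies, and we do not claim the converse for those subclasses.

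## 7 Comparison with Other Work

Work on CALM has mainly determined *which* computations can avoid coordination. Besides the papers discussed in the introduction, it covers nodes that know the distribution policy (Zinn et al. 2012; Ameloot et al. 2016) and general specifications (Hellerstein 2026). Hellerstein and Alvaro (2020) give a survey. Ketsman and Neven (2017) study how to reduce what is broadcast, for full conjunctive queries without self-joins and oblivious broadcasting strategies. Our lower bound applies to all polynomial-time pipelined strategies and compares them with a BSP plan.

With prompt delivery, a pipelined network performs continuous distributed monitoring (Cormode et al. 2011; Woodruff and Zhang 2012). The sets $E_i$ of Section 5 are local conditions under which a node may stay silent, an idea used in geometric monitoring (Sharfman et al. 2007). In a related online model, Alman et al. (2018) prove that set intersection needs $\Omega(k\log\log k)$ bits, against $O(k)$ offline. The lower bounds in these papers are information-theoretic.

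Harsha et al. (2007) use standard hardness assumptions to obtain functions with low randomized communication complexity for which every low-communication protocol needs superpolynomial time. Their inputs are given all at once. For our queries, the problem with complete inputs is easy in both time and communication, and the hardness comes from the missing seal.

The closest technical precursor of Theorem 1 is Blum's (1994) separation of PAC learning from mistake-bounded learning, later used by Bun (2020) for private learning. The idea of releasing a pseudorandom tree so that later data determine earlier data, while the next bit stays unpredictable, is Blum's. In his construction each example is a long string that carries the necessary keys. Here a fact has $O(\log n)$ bits, so keys may be incomplete, contradictory or split among nodes. The query must be monotonic, and its plan must be cheap on all such instances. The notion of an open vertex and Lemmas 2 and 3 achieve this.

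Using an inverter to predict a samplable process goes back to Impagliazzo and Levin (1990). Theorem 2 adds the choice of a low-entropy target $M$ and a protocol that reconciles the separate predictions of the nodes. The second part of Lemma 4 has an analogue in the coVC-dimension lower bound of Kane et al. (2019).

## 8 Conclusions

Monotonicity guarantees that a query remains computable when its input barrier is removed. With polynomial-time nodes, removal can raise the communication of a connected Boolean Datalog query from $O(N^\varepsilon)$ bits to $\Omega(N)$ messages on a samplable workload exactly when one-way functions exist.

Three questions remain open. We do not know whether the factor $\sqrt N$ in Theorem 2 can be reduced to $N^{o(1)}$, or whether that theorem can be achieved by an oblivious network. Our hard queries also contain a pseudorandom generator. It would be useful to find a broad syntactic class of Datalog programs for which an optimizer can always remove the barrier at low cost.
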